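\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}
\DeclareMathOperator{\detect}{Detect}
\DeclareMathOperator{\correct}{Correct}
\DeclareMathOperator{\St}{St}
\newcommand{\F}{\mathbb{F}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Error Correction Can Be Cheaper than Error Detection\\ in Communication Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the $n$ vertices of a connected graph store the $m$-bit symbols of a codeword, and that at most $t$ symbols, at unknown positions, have been corrupted. The vertices must restore their symbols deterministically by exchanging messages, whose timing carries no information. Can this cost less than deciding whether the stored word is a codeword? Which codes are the cheapest to correct?

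We study these questions for fixed $n\ge k+2t$ and $m\to\infty$. For $t\le k$ we show that the least cost, over all graphs and all $(n,k)$ MDS codes, is $\big(\frac{n(n-1)}{2n-k-t}+o(1)\big)m$ bits. For $t<k$ this is strictly below the cost of static error detection for every $(n,k)$ MDS code. For $t>k$ the same formula gives the optimum among linear protocols, and we show that nonlinear protocols beat it over suitable alphabets. We also determine the asymptotic cost of correcting the repetition code on complete graphs, and on all Hamiltonian graphs when $t\le2$.
\end{abstract}

\section{Introduction}

Consider a connected graph $G$ on the vertex set $V=\{1,\ldots,n\}$ and an $(n,k,d)$ code $C\subseteq Q^n$, where $Q=\{0,1\}^m$. Every vertex $v$ is given a symbol $x_v\in Q$. Shangguan and Tamo \cite{ST} introduced two communication problems in this setting. In $\detect(G,C)$ the vertices use a static (non-adaptive) protocol to decide whether $\vec x=(x_1,\ldots,x_n)$ belongs to $C$. In the correction problem they are promised that $\vec x$ is within distance $t$ of a codeword $\vec c$, where $1\le t\le\lfloor(d-1)/2\rfloor$, and each vertex $v$ must find $c_v$. Here the protocol may be adaptive. We write $\correct_t(G,C)$ for the second problem. The optimal costs, divided by $m$, are $|\detect(G,C)|$ and $|\correct_t(G,C)|$.

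Two upper bounds for correction appear in \cite{ST}. Collecting all symbols at one vertex, which we call the trivial protocol, gives $|\correct_t(K_n,C)|\le n-1+t$. For the repetition code $Rep$ on the $n$-cycle, $|\correct_1(C_n,Rep)|\le n/2+1+o(1)$. This builds on the detection protocol of Alon, Efremenko and Sudakov \cite{AES}, of cost $n/2+o(1)$. Lower bounds for correction, and efficient protocols for more than one error, were left open in \cite{ST}.

Both protocols solve the detection problem first and then pay extra for the repair. But a correction protocol need not recognize words far from the code. It is therefore natural to ask whether locating and repairing the errors can together cost \emph{less} than detection, and how small the cost can be if we are free to choose the code. Our results, all for fixed $n$ and $m\to\infty$, are as follows.

\begin{itemize}
\item We prove a lower bound on $|\correct_t(G,C)|$ for every graph and every code (Theorem \ref{lower}), and construct codes that attain it on $K_n$ whenever $t\le n-d+1$ (Theorem \ref{upper} and Corollary \ref{exact}). For MDS codes with $t\le k$ this reads
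\begin{equation}\label{main}
\min_{G,\,C}|\correct_t(G,C)|=\frac{n(n-1)}{2n-k-t}+o(1).
\end{equation}
If $k\ge n/3$, then \eqref{main} covers every $t\le\lfloor(d-1)/2\rfloor$.

\item For $t<k$ our MDS codes are strictly cheaper to correct than to test for membership (Corollary \ref{cheaper}). For example, if $4\mid n$ and $k=n/2$, we correct the full $n/4$ errors at cost $\frac45(n-1)+o(1)$, while detection costs at least $n-1$ by \cite[Corollary 3.5]{ST}.

\item Among linear protocols, \eqref{main} holds without the restriction $t\le k$ (Theorems \ref{linear} and \ref{upper}). For every $t>k$, nonlinear protocols do strictly better over suitable alphabets (Theorem \ref{nonlinear}). Thus $t=k$ is the exact threshold beyond which nonlinearity lowers the optimum.

\item We show that $|\correct_t(G,Rep)|=n/2+o(1)$ for $t<n/2$, if $G=K_n$, or if $G$ is Hamiltonian and $t\le2$ (Theorem \ref{rep}). This removes the additional unit from the bound of \cite{ST}.
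\end{itemize}

{\it Related work.} In the theory of regenerating codes \cite{Dim}, including its cooperative and error-resilient versions \cite{YB1,YB2}, the nodes to be repaired are known in advance. In fractional decoding \cite{TYB} a collector recovers the codeword, but the stored symbols need not be verified or restored. Conflict checkable codes \cite{AK} allow errors to be detected by pairwise comparisons, and there the quantity to be optimized is the rate.

Our construction uses three known ideas. Placing symbols on the edges of a graph goes back to Tanner \cite{Tan}, and was used on $K_n$ for repair in \cite{SRKR}. Solving shift-and-XOR equations one bit at a time is the principle of ZigZag decoding \cite{SG,FYX}. Processing the data in blocks while remembering exposed faults is the method of dispute control \cite{BH,LV}.

\section{Preliminaries}

All logarithms are binary, and implicit constants may depend on $n$. In Section \ref{secnonlinear} we allow other alphabets, with $m=\log|Q|$. An $(n,k,d)$ code has $|Q|^k$ codewords and minimum distance $d$. Throughout we put
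\[
\kappa=n-d+1.
\]
Any $\kappa$ symbols determine a codeword, and the code is MDS if $k=\kappa$.

For $S\subseteq V$, let $E(S)$ be the set of edges of $K_n$ inside $S$, let $\partial S$ be the set of edges with exactly one endpoint in $S$, and let $\St(S)=E(S)\cup\partial S$. The word that agrees with $\vec y$ on $S$ and with $\vec x$ elsewhere is $\vec y_S\vee\vec x_{\overline S}$.

For adaptive protocols we follow the convention of \cite{KRU}, under which neither silence nor the order of arrival conveys free information. Every vertex runs a deterministic program. At each step, depending on its input and the bits it has read, it sends a bit to a neighbor, or waits for and reads the next bit from a specified neighbor, or stops with an output. All vertices stop on every input. We write $h_e(\vec x)$ for the pair of strings sent in the two directions of $e$; both are empty if $e$ is not an edge of $G$. The cost is the largest total number of bits sent on any input. In a static protocol the order, endpoints and lengths of the messages are fixed.

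We need an adaptive counterpart of \cite[Lemma 2.1]{ST}.

\begin{lemma}\label{paste}
Fix a protocol for $\correct_t(G,C)$. Let $|S|\le t$, and let $\vec x,\vec y\in C$ satisfy $h_e(\vec x)=h_e(\vec y)$ for all $e\in\partial S$. Then $\vec x_S=\vec y_S$, and $h_e(\vec x)=h_e(\vec y)$ for all $e\in E(S)$.
\end{lemma}

\begin{proof}
Run the protocol on $\vec z=\vec y_S\vee\vec x_{\overline S}$. By induction on the steps, every vertex of $S$ follows an initial part of its run on $\vec y$, and every other vertex follows an initial part of its run on $\vec x$. Since all vertices stop, they complete these runs. Hence $S$ outputs $\vec y_S$. As $\vec z$ is within distance $t$ of $\vec x$, this output equals $\vec x_S$. So $\vec z=\vec x$, and the vertices of $S$ have the same runs on $\vec x$ and on $\vec y$.
\end{proof}

All our protocols are assembled from the following pieces. Let $C_0$ be a code of minimum distance at least $2t+1$ whose symbols fit in $b$ bits, and let $F\subseteq V$ with $|F|\le t$. An {\it $F$-test} is a static protocol after which every vertex either raises an alarm or proposes a symbol, such that for all $\vec c\in C_0$ and all inputs $\vec x$:
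\begin{itemize}
\item[(a)] if $\vec x$ agrees with $\vec c$ outside $F$, then there is no alarm;
\item[(b)] if $\vec x$ agrees with $\vec c$ outside some $F'\supseteq F$ with $|F'|\le t$, and there is no alarm, then every vertex $v$ proposes $c_v$.
\end{itemize}
Let $C_0^s$ be the code in which each vertex stores its symbols from $s$ codewords of $C_0$, called blocks.

\begin{lemma}\label{blocks}
If every $F$ with $|F|\le t$ has an $F$-test on $G$ using at most $\Lambda$ bits, then $\correct_t(G,C_0^s)$ can be solved with $s\Lambda+O(s+b)$ bits.
\end{lemma}

\begin{proof}
The vertices maintain a common set $F$ of vertices known to be corrupted, initially empty. For each block in turn they run the $F$-test, and spend $O(1)$ bits to learn whether there was an alarm. If there was none, the proposals are correct by (b), with $F'$ the set of all corrupted vertices. Otherwise, by (a), this block has an error outside $F$. The vertices then correct the block by the trivial protocol, using $O(b)$ bits, and add its error positions to $F$. This happens at most $t$ times.

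To keep the same cost on inputs that violate the promise, the vertices stop if an alarm fails to enlarge $F$ or if $|F|$ exceeds $t$.
\end{proof}

\section{Two lower bounds for the error correction problem}

Our first bound holds for all protocols. The second is stronger for large $t$, but is restricted to linear protocols.

\begin{theorem}\label{lower}
For every connected graph $G$, every $(n,k,d)$ code $C$ and $1\le t\le\lfloor(d-1)/2\rfloor$,
\[
|\correct_t(G,C)|\ge\frac k\kappa\cdot\frac{n(n-1)}{2n-\kappa-\min\{t,\kappa\}}-o(1).
\]
\end{theorem}

Lemma \ref{paste} says that the messages around any $t$ vertices are redundant. The next lemma shows that this redundancy continues to grow linearly for larger sets. We write $T_X=(T_e)_{e\in X}$, and $H$ for entropy.

\begin{lemma}\label{entropy}
Let $T_e$ be finitely valued random variables indexed by the edges of $K_n$, and let $w$ be the average of the $H(T_e)$. Suppose that $T_{E(S)}$ is a function of $T_{\partial S}$ whenever $|S|=t$. If $t\le a\le n-t$ and $U$ is a uniformly random $a$-subset of $V$, then
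\[
\mathbb E_U\,H(T_{\St(U)})\le\tfrac12\,a(2n-a-t)\,w.
\]
\end{lemma}

\begin{proof}
For a set $X$ of edges put $D(X)=\sum_{e\in X}H(T_e)-H(T_X)$. For $e\notin X$,
\begin{equation}\label{increment}
D(X\cup\{e\})-D(X)=I(T_e;T_X),
\end{equation}
which is nonnegative and nondecreasing in $X$. Let $\delta(j)$ be the average of $D(\St(U))$ over all $j$-sets $U$. An $a$-set has $|\St(U)|=a(2n-a-1)/2$, so it suffices to prove $\delta(a)\ge a(t-1)w/2$.

For a $t$-set $S$ define
\[
\varphi_S(U)=D(\St(U))-D(\St(U)\setminus E(S)).
\]
Adding the edges of $\St(U)\cap E(S)$ in a fixed order writes $\varphi_S(U)$ as a sum of terms of the form \eqref{increment}. When $U$ grows, no term decreases and any new terms are nonnegative. Since $D(\St(U)\setminus E(S))$ is also nondecreasing in $U$, we get
\begin{equation}\label{sandwich}
0\le\varphi_S(U')-\varphi_S(U)\le D(\St(U'))-D(\St(U))\qquad\text{for }U\subseteq U'.
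\end{equation}
If $U\cap S=\emptyset$, then $\varphi_S(U)=0$. If $U\supseteq S$, then $\St(U)$ contains both $E(S)$ and $\partial S$, and the hypothesis gives $\varphi_S(U)=\sum_{e\in E(S)}H(T_e)$. Taking $U=S$ and averaging yields $\delta(t)\ge\binom t2w$.

Now let $t\le j<a$. Take a uniformly random ordering $u_1,\ldots,u_n$ of $V$, and put
\[
S=\{u_{j+1},\ldots,u_{j+t}\},\qquad U_i=\{u_{i+1},\ldots,u_{i+j}\}\quad(0\le i\le t).
\]
Then $U_0\cap S=\emptyset$ and $U_t\supseteq S$. By \eqref{sandwich},
\[
\varphi_S(U_i)-\varphi_S(U_{i-1})\le\varphi_S(U_{i-1}\cup U_i)-\varphi_S(U_{i-1})\le D(\St(U_{i-1}\cup U_i))-D(\St(U_{i-1})).
\]
Summing over $1\le i\le t$ and taking expectations gives $\binom t2w\le t(\delta(j+1)-\delta(j))$. Therefore
\[
\delta(a)\ge\tbinom t2w+(a-t)(t-1)w/2=a(t-1)w/2.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
A protocol for $t$ errors also handles fewer, so assume $t\le\kappa$. Take an optimal protocol, using $W=O(m)$ bits. Let $\vec x$ be a uniformly random codeword and $T_e=h_e(\vec x)$. A pair of strings is described by its two lengths and its bits, so $\binom n2w\le W+O(\log m)$.

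By Lemma \ref{paste} the hypothesis of Lemma \ref{entropy} holds, and each $x_v$ is a function of $T_{\St(\{v\})}$. Hence $T_{\St(U)}$ determines $\vec x$ for every $\kappa$-set $U$, and has entropy at least $km$. As $t\le\kappa\le n-2t$, Lemma \ref{entropy} gives $km\le\kappa(2n-\kappa-t)w/2$, and the theorem follows.
\end{proof}

We turn to linear protocols. Let $Q$ be a vector space over a finite field. We call a correction protocol {\it linear} if it has the following form. It follows a static schedule in which every message is a linear function of the sender's input and received messages. At prescribed times the vertices check whether further such linear functions vanish, and report to one another whether a check has failed. No check fails on a codeword. If no check fails, the schedule is completed and every vertex outputs its own input. Once a failure has been reported, the protocol is unrestricted.

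\begin{theorem}\label{linear}
Under the assumptions of Theorem \ref{lower}, every linear protocol for $\correct_t(G,C)$ has normalized cost at least $\frac k\kappa\cdot\frac{n(n-1)}{2n-\kappa-t}-o(1)$.
\end{theorem}

\begin{proof}
By Theorem \ref{lower} we may assume $t>\kappa$. We ignore the reports, which are constant on codewords. Suppose that the schedule sends $\binom n2w$ field elements, and call any assignment $y$ of values to them a history. Let $Y_v$ be the subspace of histories $y$ for which $v$ has an input with this property: given the incoming messages in $y$, it sends the outgoing messages in $y$ and passes its checks. The linear forms vanishing on $Y_v$ involve only coordinates on edges at $v$. Let $R_S$ be the span of these forms over $v\in S$, and let $r(j)$ be the average of $\dim R_S$ over all $j$-sets.

We claim that for $|S|=t$, $\dim R_S$ is at least the number of coordinates on $E(S)$. Otherwise some history $y\ne0$ supported on $E(S)$ lies in $Y_v$ for all $v\in S$. Choose corresponding inputs $z_v$, and put $z_v=0$ outside $S$. By induction along the schedule, $\vec z$ produces the history $y$ and passes all checks. In particular $\vec z\ne0$. For $\vec c\in C$, the word $\vec c+\vec z$ then passes all checks and is left uncorrected, a contradiction.

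Thus $r(t)\ge\binom t2w$. Since $\dim R_S$ is submodular in $S$, the sequence $r(j)$ is concave, with $r(0)=0$. Hence $r(\kappa)\ge\kappa r(t)/t\ge\kappa(t-1)w/2$. For every $\kappa$-set $U$, the histories of distinct codewords differ on $\St(U)$ by Lemma \ref{paste}, and they are annihilated by $R_U$. Counting dimensions and averaging over $U$ gives
\[
k\dim Q\le\tfrac12\kappa(2n-\kappa-1)w-r(\kappa)\le\tfrac12\kappa(2n-\kappa-t)w.\qedhere
\]
\end{proof}

\section{MDS codes that attain the lower bounds}\label{secupper}

\begin{theorem}\label{upper}
Let $k,t\ge1$ be integers and $n\ge k+2t$. For every sufficiently large $m$ there is an $\F_2$-linear $(n,k)$ MDS code $C$ over $\{0,1\}^m$, with a linear protocol that solves $\correct_t(K_n,C)$ using at most
\[
\frac{n(n-1)}{2n-k-t}\,m+O(\sqrt m)\quad\text{bits.}
\]
\end{theorem}

We first record two consequences, which answer the questions of the introduction.

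\begin{corollary}\label{exact}
Fix $n,d$, a real number $0<k\le\kappa$ and an integer $1\le t\le\min\{\kappa,(d-1)/2\}$. Over all connected graphs and all codes of length $n$, minimum distance $d$ and dimension at least $k$, the minimum of $|\correct_t(G,C)|$ is
\[
\frac{k\,n(n-1)}{(n-d+1)(n+d-1-t)}+o(1).
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem \ref{lower}. For the upper bound, use the $(n,\kappa)$ code of Theorem \ref{upper} on the first $\lceil km/\kappa\rceil$ bits of each symbol, and set the other bits to zero.
\end{proof}

\begin{corollary}\label{cheaper}
Let $1\le t<k$ and $n\ge k+2t$. For large $m$, the code $C$ of Theorem \ref{upper}, every $(n,k)$ MDS code $C'$ and every connected graph $G$ satisfy
\[
|\correct_t(K_n,C)|<\frac{n(n-1)}{2n-k-t-1}\le|\detect(G,C')|.
\]
\end{corollary}

\begin{proof}
Only the second inequality needs proof. Suppose that a static detection protocol sends the same messages on $\partial S$ for $\vec x,\vec y\in C'$, where $|S|\le t+1<d$. By \cite[Lemma 2.1]{ST}, one of $\vec x_S\vee\vec y_{\overline S}$ and $\vec y_S\vee\vec x_{\overline S}$ is a codeword. Either case forces $\vec x_S=\vec y_S$, and then the messages inside $S$ agree too. So the conclusion of Lemma \ref{paste} holds with $t+1$ in place of $t$. Since $t+1\le k\le n-t-1$, we may apply Lemma \ref{entropy} with $t+1$, as in the proof of Theorem \ref{lower}. There is no error term, because the message lengths are fixed.
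\end{proof}

In our codes, each symbol is a linear image of auxiliary variables on the edges at its vertex. Initially a vertex need not know any of these variables. The main tool is a way to compute all of them while transmitting each one only once.

Let $\mathcal R$ be either $\F_2[z]$, or $\mathbb Z$ with $z=2$; the second case is needed in Section \ref{secnonlinear}. Polynomials and nonnegative integers have binary expansions $y=\sum_jy[j]z^j$. Let $\F=\mathcal R/(p)$, where $p$ is an irreducible polynomial of degree $N$, or a prime between $2^{N-1}$ and $2^N$, respectively.

Fix, independently of $N$, a finite set of {\it variables}, each placed on an edge of $K_n$, and a finite set of {\it rows}, each having a set of variables as its {\it support}. Assign distinct powers of two $a(i,e)$ to the pairs consisting of a row $i$ and a variable $e$ in its support. Let $M$ be the matrix with entries $z^{a(i,e)}$ at these pairs and $0$ elsewhere. A row may be {\it matched} only to a variable in its support. An {\it owner} of a row is a designated vertex whose edges carry the whole support.

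\begin{lemma}\label{solve}
Let $I$ be a set of rows that has a perfect matching with the set of all variables, and let $N$ be large. Then the square submatrix $M_I$ is invertible over $\F$.

Suppose further that every $i\in I$ has an owner, who holds $g_i\in\F$. Then there is a static protocol on $K_n$, using $|I|N+O(1)$ bits, after which each vertex knows the entries of $y=M_I^{-1}g$ on its edges. For $\mathcal R=\F_2[z]$, all its computations are $\F_2$-linear.
\end{lemma}

\begin{proof}
Different perfect matchings have different total weights $\sum a(i,e)$. Hence $\det M_I$ is a nonempty signed sum of distinct powers of $z$. This is a nonzero element of $\mathcal R$ independent of $N$, so $p$ does not divide it when $N$ is large.

\smallskip\noindent{\it Step (i): lifting the system to $\mathcal R$.}
Let $g^{(v)}$ be $g$ with the entries not owned by $v$ replaced by zero. Vertex $v$ computes $y^{(v)}=M_I^{-1}g^{(v)}$ over $\F$. Using standard representatives in $\mathcal R$, we have
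\[
M_Iy^{(v)}=g^{(v)}+p\,\gamma^{(v)},
\]
where the entries of $\gamma^{(v)}$ have bounded degree or bounded absolute value. Each $v$ sends $\gamma^{(v)}$ to all other vertices, using $O(1)$ bits. The vector $\tilde y=\sum_vy^{(v)}$ over $\mathcal R$ is congruent to $y$ modulo $p$, and its entries have at most $N'=N+\lceil\log n\rceil$ digits. The owner of row $i$ now knows
\[
\tilde g_i:=g_i+p\sum_v\gamma_i^{(v)}=(M_I\tilde y)_i.
\]

\noindent{\it Step (ii): ordering the digits.}
Let $e\mapsto i(e)$ be the unique perfect matching of minimum weight. For each variable $f\ne e$ in the support of $i(e)$, draw an arc $e\to f$ of length
\[
\lambda(e,f)=a(i(e),f)-a(i(e),e).
\]
Rematching along a directed cycle gives another perfect matching, so every directed cycle has length at least $1$. Decreasing all arc lengths by $1/|I|$ therefore creates no negative cycle. Let $\pi(f)$ be the least decreased length of a walk, possibly empty, that ends at $f$. Then
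\begin{equation}\label{potential}
\pi(f)<\pi(e)+\lambda(e,f)\qquad\text{for every arc }e\to f.
\end{equation}
For $0\le j<N'$, give the digit $\tilde y_e[j]$ the time $j+\pi(e)$. These times do not depend on $g$.

\smallskip\noindent{\it Step (iii): computing the digits.}
We process the digits in order of time, with ties broken in a fixed way. The digit $\tilde y_e[j]$ is computed by the owner of $i=i(e)$, and is sent to the other endpoint of the edge carrying $e$. To see that the owner can compute it, reduce
\[
z^{a(i,e)}\tilde y_e=\tilde g_i-\sum_{f:\,e\to f}z^{a(i,f)}\tilde y_f
\]
modulo $z^{j+a(i,e)+1}$. This determines $\tilde y_e[j]$ from $\tilde g_i$ and the digits $\tilde y_f[j']$ with $j'\le j-\lambda(e,f)$. Those with $j'\ge N'$ are zero. The others satisfy $j'+\pi(f)<j+\pi(e)$ by \eqref{potential}, and lie on edges at the owner, who therefore knows them already. This step uses $|I|N'$ bits.

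In the polynomial case every operation above is $\F_2$-linear.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{upper}}]
Take $\mathcal R=\F_2[z]$ and $\ell=2n-k-t$, and note that $\ell>n$.

\smallskip\noindent\textbf{The code.}
Put two variables on every edge. Each vertex $v$ owns $\ell$ {\it storage rows}, forming a matrix $A_v$, and $t-1$ {\it check rows}, forming a matrix $B_v$. The support of each of these rows consists of all variables on the edges at $v$. Add $(n-k)(n-k-t)$ {\it global rows}, supported on all variables. Let $Y\subseteq\F^{n(n-1)}$ be the common kernel of the check rows and the global rows, and set
\[
C_0=\{(A_1y,\ldots,A_ny):y\in Y\}\subseteq(\F^\ell)^n.
\]
We verify two properties by Hall's theorem.

\smallskip
(H1) {\it For every $k$-set $K$, the storage rows of the vertices in $K$ and all check rows can be matched to distinct variables.}

Consider a set of these rows having $u$ different owners. It has at most $\ell\min\{u,k\}+(t-1)u$ members, and their supports cover $u(2n-u-1)$ variables. The surplus of variables over rows is at least
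\begin{equation}\label{hall1}
u(k-u)\quad\text{if }u\le k,\qquad\qquad(u-k)(\ell-u)\quad\text{if }u\ge k.
\end{equation}
This is nonnegative, and is zero only for $u\in\{0,k\}$.

\smallskip
(H2) {\it For $|F|\le t$, all variables can be matched to distinct rows among the check rows and the storage rows of the vertices outside $F$.}

Consider a nonempty set of variables whose edges cover exactly $u$ vertices. It has at most $u(u-1)$ members, and meets the supports of at least $(t-1)u+\ell\max\{u-t,0\}$ of these rows. The surplus of rows over variables is at least
\begin{equation}\label{hall2}
u(t-u)\quad\text{if }u\le t,\qquad\qquad(u-t)(\ell-u)\quad\text{if }u\ge t.
\end{equation}
This is nonnegative, and is zero only for $u=t$.

\smallskip
Since $k\ell+n(t-1)+(n-k)(n-k-t)=n(n-1)$, the global rows extend the matching in (H1) to a perfect matching. By Lemma \ref{solve}, the map $y\mapsto(A_vy)_{v\in K}$ is a bijection from $Y$ onto $(\F^\ell)^k$ for every $k$-set $K$. Thus $C_0$ is an $(n,k)$ MDS code.

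\smallskip\noindent\textbf{The $F$-test.}
Let $I$ be the set of rows used by a matching in (H2). The vertices apply Lemma \ref{solve} to $I$. The right-hand side is the corresponding entry of $x_v$ for a storage row of $v$, and $0$ for a check row. Let $y$ be the solution. Every vertex $v$ checks that $B_vy=0$, and, if $v\notin F$, that $A_vy=x_v$. It raises an alarm if a check fails, and otherwise proposes $A_vy$. The cost is $n(n-1)N+O(1)$ bits. The global rows are never checked.

\smallskip\noindent\textbf{Verification.}
Let $\vec c=(A_vy^*)_{v\in V}$ with $y^*\in Y$. If $\vec x$ agrees with $\vec c$ outside $F$, then $y^*$ solves the invertible system indexed by $I$. So $y=y^*$ and there is no alarm, which proves (a). In the situation of (b), $y-y^*$ is annihilated by all check rows and by $A_v$ for $v\notin F'$. By (H2) for $F'$ and Lemma \ref{solve}, these rows have full column rank. Hence $y=y^*$, which proves (b).

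Finally, put $N=\lfloor\sqrt m\rfloor$ and write $m=s\ell N+m_0$ with $N\le m_0<(\ell+1)N$. Let $C$ use $C_0^s$ on the first $s\ell N$ bits of each symbol, and an $(n,k)$ Reed--Solomon code over $\F_{2^{m_0}}$ on the rest. This is an $\F_2$-linear MDS code. Correct the first part by Lemma \ref{blocks} and the second by the trivial protocol. The total cost is
\[
s\,n(n-1)N+O(s+N)\le\frac{n(n-1)}{\ell}\,m+O(\sqrt m).
\]
Until the first alarm we have $F=\emptyset$, all messages and checks are linear, and every proposal equals the input. So the protocol is linear.
\end{proof}

\section{Nonlinear protocols for more than $k$ errors}\label{secnonlinear}

By Theorems \ref{lower} and \ref{upper}, linear protocols attain the optimum for MDS codes when $t\le k$. We show that this stops being true as soon as $t>k$.

\begin{theorem}\label{nonlinear}
Let $t>k\ge1$ and $n\ge k+2t$. There are $\eta=\eta(n,k,t)>0$ and $(n,k)$ MDS codes $C$, over arbitrarily large alphabets of odd prime power size, such that
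\[
|\correct_t(K_n,C)|\le\frac{n(n-1)}{2n-k-t}-\eta.
\]
\end{theorem}

We replace some check rows by rows supported on triangles. These can be checked at negligible cost by the following theorem of Chandra, Furst and Lipton.

\begin{lemma}[\cite{CFL}; see also \cite{LPS}]\label{cfl}
Let $\sigma_1,\sigma_2,\sigma_3$ be integers in $[0,p)$, and suppose that the $i$-th of three players knows all of them except $\sigma_i$. The players can decide deterministically whether $\sigma_1+\sigma_2+\sigma_3$ equals a prescribed integer by broadcasting $O(\sqrt{\log p})$ bits.
\end{lemma}

Padding turns this into a static protocol on a triangle, at the price of a constant factor.

\begin{proof}[\textbf{Proof of Theorem \ref{nonlinear}}]
The number of triangles of $K_n$ with at least two vertices in a given $u$-set is $\tau(u)=u(u-1)(3n-2u-2)/6$. Put $\alpha=k\tau(t)$ and $\beta=t\tau(k)$. Then
\[
\alpha-\beta=kt(t-k)(3n-2t-2k)/6>0.
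\]

\noindent\textbf{The code.}
Take $\mathcal R=\mathbb Z$, and let $L$ be a large integer depending only on $n$. Put $2L$ variables on every edge. Give each vertex $\ell'$ storage rows and $\rho$ check rows, where
\[
\ell'=L(2n-k-t)+\alpha-\beta,\qquad\rho=L(t-1)-\alpha.
\]
Give each triangle $kt$ {\it triangle rows}, supported on all variables on its three edges. Add $Ln(n-1)-k\ell'-n\rho-kt\binom n3$ global rows. In the counts below, $O(1)$ is independent of $L$. The number of global rows is $L(n-k)(n-k-t)+O(1)$, which is positive. Define $Y$ and $C_0$ as in Section \ref{secupper}, now requiring the triangle rows to vanish on $Y$ as well.

We claim that (H1) holds with the triangle rows added. Take a nonempty set of the rows in question, and let $U$ be the set of owners of its storage and check rows. The surplus of variables is at least $L$ times \eqref{hall1}, minus $O(1)$. It gains a further $2L$ if one of the chosen triangles has an edge outside $\St(U)$. So the surplus is positive unless $|U|=k$ and all chosen triangles have at least two vertices in $U$. In that case the number of rows is at most
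\[
k\ell'+k\rho+kt\,\tau(k)=Lk(2n-k-1),
\]
which is the number of variables on $\St(U)$. This proves the claim, and $C_0$ is MDS as before.

Next we claim that (H2) holds as stated for $|F|<t$, and that it holds for $|F|=t$ if triangle rows may also be used. Take a nonempty set of variables, and let $U$ be the set of vertices covered by their edges. Counting only storage and check rows, the surplus is at least $L$ times \eqref{hall2}, minus $O(1)$. It gains a further $2L$ if some edge of $E(U)$ carries no chosen variable. It remains to treat the case where $|U|=t$ and every edge of $E(U)$ carries a chosen variable. There are then at most $Lt(t-1)$ chosen variables. If $|F|<t$, they meet at least $t\rho+\ell'\ge Lt(t-1)$ available check and storage rows. In any case they meet
\[
t\rho+kt\,\tau(t)=Lt(t-1)
\]
check and triangle rows. This proves the second claim. We now fix $L$.

\smallskip\noindent\textbf{The $F$-tests.}
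For $|F|<t$, run the test of Section \ref{secupper}, which is possible by the second claim. In addition, raise an alarm if some triangle row does not vanish on $y$. The value of such a row is $\sigma_1+\sigma_2+\sigma_3$ modulo $p$, where each $\sigma_i\in[0,p)$ is known to both endpoints of one edge of the triangle. So it is checked by three applications of Lemma \ref{cfl}, with targets $0$, $p$ and $2p$. The verification of (a) and (b) is unchanged, except that the rows annihilating $y-y^*$ now include the triangle rows. The cost is $Ln(n-1)N+O(\sqrt N)$ bits.

For $|F|=t$ we have $F'=F$ in (b), so no checks are needed. Some $k$ vertices outside $F$ send their symbols to one vertex of $F$. It computes the codeword and sends the other $t-1$ vertices of $F$ their symbols. The vertices outside $F$ propose their inputs. The cost is $(k+t-1)\ell'N$ bits.

Take $C=C_0^N$ and let $N\to\infty$. Here $m=N\ell'\log p\ge N\ell'(N-1)$, so Lemma \ref{blocks} gives
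\[
|\correct_t(K_n,C)|\le\max\Big\{\frac{n(n-1)}{2n-k-t+(\alpha-\beta)/L},\ k+t-1\Big\}+o(1).
\]
Both terms in the maximum are smaller than $n(n-1)/(2n-k-t)$. For the first this follows from $\alpha>\beta$, and for the second from
\[
n(n-1)-(k+t-1)(2n-k-t)=(n-k-t)(n-k-t+1)>0.\qedhere
\]
\end{proof}

\section{Correcting repetition codes at the cost of detection}

For the repetition code, Theorem \ref{lower} is tight on $K_n$ for every admissible $t$.

\begin{theorem}\label{rep}
Let $1\le t<n/2$. If $G=K_n$, or if $G$ is Hamiltonian and $t\le2$, then $|\correct_t(G,Rep)|=n/2+o(1)$.
\end{theorem}

We use the same graphs as \cite[Section 5]{ST}. In an $n$-partite graph with parts $V_1,\ldots,V_n$, a cycle $u_1\cdots u_n$ is {\it special} if $u_i\in V_i$ for every $i$.

\begin{lemma}[\cite{AES}]\label{host}
For fixed $n\ge3$ there is an $n$-partite graph with parts of size at most $2^{b/2+o(b)}$ that is the edge-disjoint union of special cycles $Z_x$, $x\in\{0,1\}^b$, and has no other special cycle.
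\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{rep}}]
The lower bound is Theorem \ref{lower} with $k=\kappa=1$. For the upper bound, pad the symbols with zeros and apply Lemma \ref{blocks} with $s=b=\lceil\sqrt m\rceil$. It suffices to give $F$-tests of cost at most $nb/2+o(b)$.

If $|F|=t$, go around a Hamiltonian cycle, starting outside $F$, and let each vertex of $F$ copy the symbol of its predecessor. This costs $tb<nb/2$ bits.

If $|F|<t$, then under either hypothesis there is a Hamiltonian cycle $v_1\cdots v_n$ on which no two vertices of $F$ are consecutive. Indices are taken modulo $n$. Along each edge $v_iv_{i+1}$, a fixed endpoint $v\notin F$ sends the vertex $u_i$ of $Z_{x_v}$ that lies in $V_i$. Then $v_i$ checks that $u_{i-1}u_i$ is an edge of some $Z_x$, and that $x=x_{v_i}$ if $v_i\notin F$. If so, it proposes $x$, and otherwise it raises an alarm. Property (a) is clear. If there is no alarm, then $u_1\cdots u_n$ is a special cycle. By Lemma \ref{host} it equals a single $Z_x$, and all vertices propose this $x$. A vertex outside $F'$ proposes its own input, which is correct. This proves (b).
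\end{proof}

The $\emptyset$-test here is the equality protocol of \cite{AES}. Hence some alarm is raised if and only if $\vec x\notin Rep$, whatever the number of errors. So this protocol, like the one in \cite{ST}, also decides membership in the code.

\section{Concluding remarks and open problems}

We determined the asymptotically least cost of correcting $t$ errors in an $(n,k,d)$ code when $t\le n-d+1$. The following questions remain open.

\begin{itemize}
\item[(1)] What is the optimum for MDS codes when $2\le k<t$? Up to $o(1)$ it lies between $\frac{n(n-1)}{2n-2k}$ and $\frac{n(n-1)}{2n-k-t}$. By Theorem \ref{nonlinear}, the upper value is not the answer if the alphabet may be chosen.
\item[(2)] Our codes were designed together with their protocols. Can Reed--Solomon codes attain \eqref{main}?
\item[(3)] The protocol of Theorem \ref{upper} proceeds one bit at a time. Can \eqref{main} be attained with a number of rounds independent of $m$?
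\end{itemize}

\end{document}
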